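# A characterization of limits of W-mappings generated by strictly pseudononspreading mappings with applications

Claude

*Autonomous unpublished manuscript*

**Abstract**

The $W$-mappings built from relaxations $I-\lambda(I-t_i)$, $0<\lambda<1-k$, of $k$-strictly pseudononspreading mappings with a common fixed point are known to be quasi-nonexpansive. In this article, we determine their limits. Let $0<\lambda\le 1-k$, and let $T$ fix a nonempty closed convex set $E$ pointwise. We prove that $T$ is a pointwise limit of such $W$-mappings, with generators that fix $E$ and act on a possibly larger Hilbert space, if and only if
$$\|Tx-Ty\|^2+(1-k-\lambda)\big(h(x)-h(y)\big)^2\le\|x-y\|^2+2h(x)h(y)$$
for some function $h\ge0$ vanishing on $E$. No larger space is needed if the closed span of $E$ has infinite codimension. For $\lambda=1-k$, every mapping with $\|Tx\|\le\rho\|x\|$, $\rho<1$, is exactly the restriction of a $W$-mapping on a larger space, and we find the worst-case number of generators up to an additive constant. It is logarithmic in $1/(1-\rho)$ for $k<\frac12$, doubly logarithmic for $k=\frac12$, and bounded for $k>\frac12$. For $\lambda<1-k$, we deduce a demiclosedness principle and a mean ergodic theorem for the limits that map a closed convex set into itself.

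**MSC:** 46C05; 47H09; 47H10; 47H25

**Keywords:** strictly pseudononspreading mappings; $W$-mappings; quasi-nonexpansive mappings; factorization; Hilbert spaces

## 1 Introduction

Let $X$ be a real Hilbert space, let $D\subset X$ be nonempty, and write $F(T)$ for the fixed point set of $T:D\to X$. The mapping $T$ is

(i) *nonexpansive* if $\|Tx-Ty\|\le\|x-y\|$ for all $x,y\in D$;

(ii) *quasi-nonexpansive* if $F(T)\ne\emptyset$ and $\|Tx-p\|\le\|x-p\|$ for all $x\in D$, $p\in F(T)$;

(iii) *nonspreading* [1, 2] if $\|Tx-Ty\|^2\le\|x-y\|^2+2\langle x-Tx,y-Ty\rangle$ for all $x,y\in D$.

In 2010, Kurokawa and Takahashi [3] showed that nonspreading mappings, although they may be discontinuous, obey a mean ergodic theorem. In 2011, Osilike and Isiogugu [4] enlarged this class. For $k\in[0,1)$, they called $t:D\to D$ *$k$-strictly pseudononspreading* if
$$\|tx-ty\|^2\le\|x-y\|^2+k\|(I-t)x-(I-t)y\|^2+2\langle x-tx,y-ty\rangle\quad\text{for all }x,y\in D.\tag{1.1}$$

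A standard way to treat finitely many mappings is to merge them into one. The *$W$-mapping* of Atsushiba and Takahashi [5], generated by self-mappings $R_1,\dots,R_N$ of a convex set and weights $\beta_1,\dots,\beta_N\in(0,1]$, is given by
$$U_0=I,\qquad U_j=\beta_jR_jU_{j-1}+(1-\beta_j)I,\qquad W=U_N.\tag{1.2}$$
We call $N$ its *length*. We admit the weight $1$, so that products $R_N\cdots R_1$ are included. In 2009, Kangtunyakarn and Suantai [6] introduced the more general $S$-mappings, which are also formed by compositions and convex combinations. In 2015, Onjai-uea and Phuengrattana based a hybrid iterative method on the following result.

**Lemma 1.1** ([7, Lemma 3.1]) *Let $t_1,\dots,t_N$ be $k$-strictly pseudononspreading self-mappings of a closed convex set $D\subset X$ with a common fixed point. Let $0<\lambda<1-k$, and let $W$ be generated by $R_i=P_D(I-\lambda(I-t_i))$, where $P_D$ is the metric projection, with $\beta_i<1$ for $i<N$. Then $W$ is quasi-nonexpansive and $F(W)=\bigcap_{i=1}^NF(t_i)$.*

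The projection can be omitted, since $D$ is convex and $\lambda\le1$.

Nonexpansive mappings generate nonexpansive $W$-mappings, so their defining inequality survives (1.2). In Lemma 1.1, by contrast, the hypothesis concerns all pairs of points, whereas the conclusion concerns only pairs containing a fixed point. This suggests two questions.

**Question A** Does any part of (1.1) beyond quasi-nonexpansiveness survive in $W$-mappings of arbitrary length? Exactly which mappings are their limits?

**Question B** How many generators are needed to approximate, or to reproduce, a given mapping?

The closest earlier results are permanence theorems. Strongly quasi-nonexpansive mappings with a common fixed point are stable under finite compositions and convex combinations, and so is their demiclosedness property [8, 9]. Cegielski [10] extended such results to demicontractions. Classes containing both the nonexpansive and the nonspreading mappings were studied in [11, 12]. In the converse direction, a nonexpansive mapping can be joined to the identity by a distance-decreasing motion in a space of twice the dimension; see Alexander [13] and Bezdek and Connelly [14, Lemma 1]. Larger spaces are also used in [15] to represent nonexpansive interpolants by reflected proximal mappings. These constructions concern nonexpansive targets. To our knowledge, Questions A and B have not been considered even for products of nonspreading mappings.

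In this article, we show that the answer to Question A depends only on
$$s=1-k-\lambda .$$
For $s\ge0$, Theorem 3.2 characterizes the limits by one inequality with an auxiliary scalar function. Its necessity holds on every convex domain. For sufficiency, the generators act on a whole Hilbert space. This space is $X\oplus X\oplus\mathbb R^2$ in general, and it is $X$ itself when the closed span of the prescribed fixed points has infinite codimension.

In particular, suppose that $\dim X=\infty$ and the generators fix $0$. The limits then form a proper subclass of the mappings with $\|Tx\|\le\|x\|$ when $s>0$, that entire class when $s=0$, and all mappings fixing $0$ when $s<0$ (Corollary 3.3).

For Question B, with enlargement of the space allowed, we obtain the optimal order of the length for $s>0$ (Theorem 3.2). For $s=0$ and mappings with $\|Tx\|\le\rho\|x\|$, $\rho<1$, we obtain the optimal length up to an additive constant (Theorem 3.4).

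## 2 Preliminaries

Throughout, $k\in[0,1)$, $\lambda\in(0,1]$, and $s=1-k-\lambda\in(-1,1)$. We fix a nonempty closed convex set $E$ and an arbitrary set $D$ with $E\subset D\subset X$. The letter $Y$ denotes a Hilbert space containing $X$ as a closed subspace. Put $P=P_E$ and $g(x)=\operatorname{dist}(x,E)$. When $x,y$ are understood, we write
$$\Delta f=f(x)-f(y),\qquad \Delta x=x-y,\qquad G=g(x)^2+g(y)^2 .$$

For vectors $a,b$ in any Hilbert space, including $\mathbb R$, let
$$Q(a,b)=2\langle a,b\rangle-s\|a-b\|^2=2(1+s)\langle a,b\rangle-s\|a\|^2-s\|b\|^2 .$$
This form is additive over orthogonal sums, and
$$Q(a,b)\le Q(\|a\|,\|b\|),\qquad |Q(a,b)|\le3(\|a\|^2+\|b\|^2).\tag{2.1}$$

A *generator* is a mapping $R=I-\lambda(I-t)$ with $t$ $k$-strictly pseudononspreading. A *$W$-mapping over $(Y,E)$* is a mapping (1.2) whose generators are defined on $Y$ and fix every point of $E$. Our necessary conditions hold for all weights in $(0,1]$. In our existence results the weights may be taken all in $(0,1)$ or all equal to $1$, as one prefers.

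Put
$$\Psi(z,a;z',a')=2\langle z-z',a-a'\rangle-(1-k)\|a-a'\|^2+2\langle a,a'\rangle ,$$
and call $\Gamma\subset Y\times Y$ *compatible* if $\Psi\ge0$ on $\Gamma\times\Gamma$. Expanding (1.1) shows that $t=I-A$ is $k$-strictly pseudononspreading exactly when the graph of $A$ is compatible. Moreover,
$$\lambda\Psi(z,a;z',a')=\|z-z'\|^2-\|(z-\lambda a)-(z'-\lambda a')\|^2+\lambda^{-1}Q(\lambda a,\lambda a').\tag{2.2}$$
Thus every generator satisfies
$$\|Rx-Ry\|^2\le\|x-y\|^2+\lambda^{-1}Q(x-Rx,y-Ry).\tag{2.3}$$

**Definition 2.1** Let $T:D\to Y$ fix every point of $E$. An *$s$-gauge* for $T$ is a function $h:D\to[0,\infty)$ that vanishes on $E$ and satisfies
$$\|Tx-Ty\|^2\le\|x-y\|^2+Q\big(h(x),h(y)\big)\quad\text{for all }x,y\in D.\tag{2.4}$$

**Lemma 2.2** *The following hold for mappings that fix every point of $E$.*

(i) *Nonexpansive mappings and generators have $s$-gauges.*

(ii) *Compositions and convex combinations of mappings with $s$-gauges have $s$-gauges.*

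(iii) *Let $s\ge0$, and put $M=\max\{2,s^{-1/2}\}$ if $s>0$ and $M=2$ if $s=0$. If $T$ has an $s$-gauge, then*
$$\|Tx-p\|\le\|x-p\|\quad\text{for all }x\in D,\ p\in E.\tag{2.5}$$
*Moreover, $\|x-Tx\|\le Mg(x)$, and $T$ has an $s$-gauge $h\le Mg$. For $s=0$, condition (2.5) is also sufficient for the existence of a gauge.*

(iv) *If $s\ge0$, a pointwise limit of a net of mappings with $s$-gauges has an $s$-gauge.*

*Proof* (i) Take $h=0$ for a nonexpansive mapping. For a generator, take $h(x)=\lambda^{-1/2}\|x-Rx\|$ and use (2.1) and (2.3).

(ii) Let $h_i$ be a gauge for $T_i$. Add the inequalities (2.4) and apply (2.1) in $\mathbb R^2$. This gives the gauge $(h_1^2+(h_2\circ T_1)^2)^{1/2}$ for $T_2T_1$. Similarly, convexity of $\|\cdot\|^2$ gives the gauge $(\sum\alpha_ih_i^2)^{1/2}$ for $\sum\alpha_iT_i$.

(iii) Taking $y=p\in E$ in (2.4), we get
$$\|Tx-p\|^2+s\,h(x)^2\le\|x-p\|^2.\tag{2.6}$$
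This gives (2.5). With $p=Px$, it also gives $\|x-Tx\|\le2g(x)$ and, for $s>0$, $h\le s^{-1/2}g$.

Now let $s=0$ and assume (2.5). For $p=Px$ and $q=Py$,
$$\|Tx-Ty\|^2=\|Tx-q\|^2+\|Ty-p\|^2-\|p-q\|^2-2\langle Tx-p,Ty-q\rangle .$$
Subtracting the same identity with $I$ in place of $T$ yields $\|\Delta T\|^2-\|\Delta x\|^2\le4g(x)g(y)$. Hence $\sqrt2\,g$ is a gauge.

(iv) By (iii), the gauges can be chosen in the compact space $\prod_{x\in D}[0,Mg(x)]$. Pass to a convergent subnet in (2.4). □

We use the Kirszbraun–Valentine theorem [16, 17]: a nonexpansive mapping from a subset of one Hilbert space into another Hilbert space has a nonexpansive extension to the whole space. The next proof combines it with a change of variables of the kind used by Minty [18].

**Lemma 2.3** *Let $\Gamma\subset Y\times Y$ be nonempty and compatible. There is a Lipschitzian mapping $B:Y\to Y$ such that $\Gamma\cup\operatorname{graph}B$ is compatible and $Bz=0$ whenever $(z,0)\in\Gamma$.*

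*Proof* With $\kappa=2-k$, we have
$$\kappa\Psi(z,a;z',a')=\|z-z'\|^2+\kappa\|a\|^2+\kappa\|a'\|^2-\|(z-\kappa a)-(z'-\kappa a')\|^2.\tag{2.7}$$
Let $\{e_{(z,a)}\}$ be the standard basis of $\ell^2(\Gamma)$. By (2.7), the assignment
$$\big(z,\sqrt\kappa\,\|a\|e_{(z,a)}\big)\mapsto z-\kappa a,\qquad (z,a)\in\Gamma,$$
is nonexpansive. Extend it to a nonexpansive mapping $\Phi:Y\oplus\ell^2(\Gamma)\to Y$, and put $Bz=\kappa^{-1}(z-\Phi(z,0))$. Compatibility follows from (2.7) and the nonexpansiveness of $\Phi$. If $(z,0)\in\Gamma$, then $\Phi(z,0)=z$, so $Bz=0$. □

For $V,V':D\to Y$ and $x,y\in D$, define
$$\Lambda(V,V')=\|\Delta V\|^2-\|\Delta V'\|^2+\lambda^{-1}Q(Vx-V'x,\,Vy-V'y).$$
A *chain of length $n$ in $Y$* is a sequence $V_0=I,V_1,\dots,V_n:D\to Y$ such that $V_0,\dots,V_{n-1}$ are injective and, for some $c,C>0$,
$$\|V_jx-x\|\le Cg(x),\qquad \Lambda(V_{j-1},V_j)\ge cG\qquad(x,y\in D,\ 1\le j\le n).\tag{2.8}$$

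**Lemma 2.4** *Let $V_0,\dots,V_n$ be a chain in $Y$. For all weights $\beta_1,\dots,\beta_n\in(0,1]$ sufficiently close to $1$, there is a $W$-mapping over $(Y,E)$ with these weights that equals $V_n$ on $D$. If $D\setminus E$ is finite, its generators can be chosen Lipschitzian.*

*Proof* Fix $j$. Put $\eta=\beta_j^{-1}-1$, which we assume is at most $1$, and $\widetilde V_j=V_j+\eta(V_j-I)$. Then
$$\|\Delta\widetilde V_j\|^2=\|\Delta V_j\|^2+\eta\big(\|\Delta V_j\|^2-\|\Delta x\|^2\big)+\eta(1+\eta)\|\Delta V_j-\Delta x\|^2 .$$
Summing $\Lambda(V_{i-1},V_i)\ge0$ over $i\le j$ and using (2.1) and (2.8), we obtain $\|\Delta V_j\|^2-\|\Delta x\|^2\le C'G$, with $C'$ independent of $x,y$. Also $\|\Delta V_j-\Delta x\|^2\le2C^2G$. Replacing $V_j$ by $\widetilde V_j$ changes the $Q$-term of $\Lambda(V_{j-1},V_j)$ by at most a constant times $\eta G$. Therefore
$$\Lambda(V_{j-1},\widetilde V_j)\ge cG/2$$
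when $\eta$ is small.

Let $a(x)=\lambda^{-1}(V_{j-1}x-\widetilde V_jx)$ and $\Gamma=\{(V_{j-1}x,a(x)):x\in D\}$. By (2.2), $\Psi\ge cG/(2\lambda)$ on $\Gamma\times\Gamma$. Note that $E\times\{0\}\subset\Gamma$. Take $B$ from Lemma 2.3, and define $A(V_{j-1}x)=a(x)$ for $x\in D$ and $A=B$ elsewhere. This is well defined by injectivity, and the graph of $A$ is compatible. Hence $R_j=I-\lambda A$ is a generator fixing $E$, and $R_jV_{j-1}=\widetilde V_j$. Since $\beta_j\widetilde V_j+(1-\beta_j)I=V_j$, induction in (1.2) gives $U_j=V_j$ on $D$.

Suppose now that $D\setminus E=\{x_1,\dots,x_l\}$. The points $z_i=V_{j-1}x_i$ are distinct and lie outside $E$. Let $O_i$ be the open ball of radius $r$ about $z_i$. For small $r$, these balls are disjoint from each other and from $E$, and
$$\Gamma'=(E\times\{0\})\cup\bigcup_i\big(O_i\times\{a(x_i)\}\big)$$
is compatible. Indeed, moving the first coordinates changes $\Psi$ by at most $8r\max_i\|a(x_i)\|$, while $G\ge\min_ig(x_i)^2>0$ unless both points lie in $E$.

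Apply Lemma 2.3 to $\Gamma'$. Choose Lipschitzian functions $\chi_i:Y\to[0,1]$ that vanish outside $O_i$ and satisfy $\chi_i(z_i)=1$, and put
$$A=B+\sum_i\chi_i\,\big(a(x_i)-B\big).$$
This mapping is Lipschitzian, and its graph contains $\Gamma$. Each $Az$ is a convex combination of vectors $a$ with $(z,a)\in\Gamma'\cup\operatorname{graph}B$. Since $\Psi$ is concave in $a$ and in $a'$ separately, the graph of $A$ is compatible. We conclude as before. □

## 3 Main results

We first turn a gauge into a chain. The construction starts from the motion in [13, 14]. In our setting that motion may increase distances. We compensate with a small extra coordinate, proportional to $h$, whose sign is reversed at every step. Such a reversal leaves distances unchanged, but it contributes the required multiple of $Q(h(x),h(y))$ to (2.3).

**Lemma 3.1** *Suppose that $T:D\to X$ has an $s$-gauge $h$, and that $h(x)\le Mg(x)$ and $\|x-Tx\|\le Mg(x)$ on $D$. There is $C_0=C_0(k,\lambda,M)$ such that, for each integer $m\ge C_0$, some chain of length $n<m$ in $X\oplus X\oplus\mathbb R^2$ satisfies*
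$$\|V_nx-Tx\|\le\frac{C_0}{m}\,g(x)\quad\text{for all }x\in D .$$
*If $D\setminus E$ is finite and $\overline{\operatorname{span}}\,E$ has infinite codimension, the chain can be taken in $X$.*

*Proof* Let $K$ be a positive integer, to be fixed in Step 3, and let $m\ge30K$. Constants denoted by $C$ depend only on $k,\lambda,M$; in particular, they do not depend on $K$ or $m$. The proof has four steps.

*Step 1. We construct a path from $I$ to a mapping close to $T$.*

Put $a=I-T$ and $u=I-P$. For $r\in[0,1]$, let
$$\tau(r)=\sin^2\frac{\pi r}2,\qquad \sigma(r)=\frac Km(e^{2r}-1),\qquad \mu=(1-\sigma)\tau .$$
Then $0\le\sigma\le\frac14$, $0\le\sigma'\le\frac12$, and $0\le\sigma''\le1$. Define mappings into $X\oplus X$ by
$$L(r)x=\big(x-\tau(r)a(x),\ \tfrac12\sin(\pi r)\,a(x)\big),\qquad Z(r)=(1-\sigma(r))L(r)+\sigma(r)P .$$
Since $\frac14\sin^2\pi r=\tau(1-\tau)$, for every $w\in X$ we have
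$$\|\Delta L-w\|^2=(1-\tau)\|\Delta x-w\|^2+\tau\|\Delta T-w\|^2 .$$
Apply this with $w=0$ and $w=\Delta P$ in the identity
$$\|\Delta Z\|^2=(1-\sigma)\|\Delta L\|^2+\sigma\|\Delta P\|^2-\sigma(1-\sigma)\|\Delta L-\Delta P\|^2 .$$
We obtain
$$\begin{aligned}\|\Delta Z\|^2={}&\|\Delta x\|^2-\mu\big(\|\Delta x\|^2-\|\Delta T\|^2\big)-\sigma\big(\|\Delta x\|^2-\|\Delta P\|^2\big)\\&-\sigma(1-\sigma)\big[(1-\tau)\|\Delta u\|^2+\tau\|\Delta T-\Delta P\|^2\big].\end{aligned}\tag{3.1}$$
Differentiating $Z(r)x$ also gives
$$\|Z(r)x-Z(r')x\|\le C|r-r'|\,g(x).\tag{3.2}$$

*Step 2. We estimate the change of distances in one step.*

Put $n=m-8K$. A subscript $j$ on $\tau,\sigma,\mu,Z$ means evaluation at $r=j/m$. We have
$$\mu'(r)=\sin\frac{\pi r}2\Big[(1-\sigma)\pi\cos\frac{\pi r}2-\sigma'\sin\frac{\pi r}2\Big]\ge\sin\frac{\pi r}2\Big[2(1-r)-\frac{16K}m\Big].$$
Thus $d_j:=\mu_j-\mu_{j-1}\ge0$ for $1\le j\le n$. Set $d_0=0$. Since $\mu(0)=\mu'(0)=0$ and $|\mu''|\le\frac{\pi^2}2+\frac\pi2+1<8$,
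$$|d_j-d_{j-1}|\le8/m^2\qquad(1\le j\le n).\tag{3.3}$$

The functions $\tau$ and $\sigma(1-\sigma)$ are increasing, and
$$\tau_j-\tau_{j-1}\le\frac2m,\qquad \sigma_j-\sigma_{j-1}\ge\frac{2\sigma_{j-1}}m+\frac{2K}{m^2}.$$
So in step $j$ the quantity $\sigma(1-\sigma)\tau$ increases, while $\sigma(1-\sigma)(1-\tau)$ decreases by at most $2\sigma_{j-1}/m$. Since $P$ is firmly nonexpansive,
$$\|\Delta x\|^2-\|\Delta P\|^2\ge\|\Delta u\|^2\ge(\Delta g)^2 .$$
Together with (3.1) and (2.4), these facts give
$$\|\Delta Z_{j-1}\|^2-\|\Delta Z_j\|^2\ge-d_j\,Q(h(x),h(y))+\frac{2K}{m^2}(\Delta g)^2.\tag{3.4}$$

*Step 3. We construct the chain.*

Let $\omega_j=\frac12\sqrt{\lambda d_j}$. Let $\nu_0=0$ and $\nu_j=\sqrt{\lambda K}/(2m)$ for $j\ge1$. Define
$$V_jx=\big(Z_jx,\ (-1)^j\omega_jh(x),\ (-1)^j\nu_jg(x)\big),\qquad0\le j\le n .$$
The quantity $\Lambda(V_{j-1},V_j)$ is the sum of the contributions of these three components.

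By (2.1), (3.2), and (3.4), the first contribution is at least
$$-d_jQ(h(x),h(y))+\frac{2K}{m^2}(\Delta g)^2-\frac C{m^2}G .$$

The second contribution equals
$$(\omega_{j-1}^2-\omega_j^2)(\Delta h)^2+\lambda^{-1}(\omega_{j-1}+\omega_j)^2Q(h(x),h(y)).$$
The number $\lambda^{-1}(\omega_{j-1}+\omega_j)^2$ lies between $d_{j-1}$ and $d_j$. By (3.3) and $h\le Mg$, this contribution is at least
$$d_jQ(h(x),h(y))-\frac C{m^2}G .$$

The third contribution equals $\frac K{4m^2}[2g(x)g(y)-(1-k)(\Delta g)^2]$ for $j=1$, and $\frac K{m^2}[2g(x)g(y)-s(\Delta g)^2]$ for $j\ge2$. In both cases it is at least
$$\frac K{m^2}\Big[\frac12g(x)g(y)-(\Delta g)^2\Big].$$

We add the three bounds. The terms containing $Q$ cancel, and $G=(\Delta g)^2+2g(x)g(y)$. Hence
$$\Lambda(V_{j-1},V_j)\ge\Big(\frac K4-2C\Big)\frac G{m^2}.$$
Fix $K>8C$. Then the second condition in (2.8) holds, and the first is clear from the definition of $V_j$.

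For $1\le j\le n$, the second coordinate of $Z_jx$ determines $a(x)$. The first coordinate then determines $(1-\sigma_j)x+\sigma_jPx$, and this determines $x$ because $P$ is monotone. So each $V_j$ is injective, and we have a chain.

*Step 4. We estimate the final error.*

We have $Z(1)x-Tx=\sigma(1)(Px-Tx)$ and $1-n/m=8K/m$. By (3.2), $\|Z_nx-Tx\|\le CKg(x)/m$. Also
$$d_n\le\tau_n-\tau_{n-1}\le\frac{\pi^2(8K+1)}{2m^2},$$
so $\omega_n+\nu_n\le CK/m$. This proves the required estimate.

Finally, suppose that $D\setminus E$ is finite and $\overline{\operatorname{span}}\,E$ has infinite codimension. Let $X_0=\overline{\operatorname{span}}(D\cup T(D))$. The chain takes values in $X_0\oplus\operatorname{span}a(D)\oplus\mathbb R^2$. The last two summands are finite-dimensional, so they embed isometrically in the infinite-dimensional space $X\ominus X_0$. □

We can now answer Question A.

**Theorem 3.2** *Let $k\in[0,1)$, $0<\lambda\le1-k$, and $s=1-k-\lambda$. Let $E\subset D\subset X$, with $E$ nonempty, closed and convex, and let $T:D\to X$ fix every point of $E$. There is a constant $C$, depending only on $k$ and $\lambda$, such that the following are equivalent:*

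(a) *$T$ has an $s$-gauge;*

(b) *for each $\varepsilon\in(0,1)$, some $W$-mapping over $(X\oplus X\oplus\mathbb R^2,E)$ of length at most $C/\varepsilon$ satisfies*
$$\|Wx-Tx\|\le\varepsilon\operatorname{dist}(x,E)\quad\text{for all }x\in D;$$

(c) *for some Hilbert space $Y\supset X$, the mapping $T$ is the pointwise limit on $D$ of a net of $W$-mappings over $(Y,E)$.*

*If $\overline{\operatorname{span}}\,E$ has infinite codimension in $X$, these are also equivalent to:*

(d) *$T$ is the pointwise limit on $D$ of a net of $W$-mappings over $(X,E)$ with Lipschitzian generators.*

*For $s>0$, the order $1/\varepsilon$ in (b) cannot be improved in general, whichever larger space is used.*

*Proof* Lemmas 2.2(iii), 3.1, and 2.4 give (a)$\Rightarrow$(b). Each of (b) and (d) implies (c). Lemma 2.2(i), (ii), and (iv) give (c)$\Rightarrow$(a).

For (a)$\Rightarrow$(d), let $D_0\subset D$ be finite and let $\varepsilon>0$. Apply Lemma 2.2(iii) and the last assertions of Lemmas 3.1 and 2.4 to the restriction of $T$ to $E\cup D_0$. This gives a $W$-mapping over $(X,E)$ with Lipschitzian generators that is within $\varepsilon$ of $T$ on $D_0$. The pairs $(D_0,\varepsilon)$ index the required net.

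For the last assertion, let $s>0$, $E=\{0\}$, and $T=-I$ on $X\ne\{0\}$. We use the standard estimate for products of strongly quasi-nonexpansive mappings (cf. [8]). With $b=s/\lambda$, inequality (2.3) gives $\|Rz\|^2+b\|Rz-z\|^2\le\|z\|^2$. We claim that
$$\|U_jx\|^2+\frac bj\|U_jx-x\|^2\le\|x\|^2\qquad(j\ge1).$$
The inequality holds with $R_jU_{j-1}x$ in place of $U_jx$. This is immediate for $j=1$, and for $j\ge2$ it follows by induction from $\|v+w\|^2/j\le\|v\|^2+\|w\|^2/(j-1)$. It is preserved by convex combination with $x$, which proves the claim.

If $\|Wx+x\|\le\varepsilon\|x\|$ for some $x\ne0$, it follows that $(1-\varepsilon)^2+b(2-\varepsilon)^2/N\le1$. Hence $N\ge b/\varepsilon$. □

**Corollary 3.3** *Let $\dim X=\infty$, $k\in[0,1)$, and $\lambda\in(0,1]$. Let $\mathcal K$ be the closure, for pointwise convergence, of the set of $W$-mappings over $(X,\{0\})$ with continuous generators.*

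(i) *If $\lambda<1-k$, then $\mathcal K$ consists of the mappings that fix $0$ and have an $s$-gauge. For $\rho>0$, it contains all mappings with $\|Tx\|\le\rho\|x\|$ if and only if*
$$\rho\le(1+2s)^{-1/2}.$$
*In particular, different values of $s>0$ give different classes.*

(ii) *If $\lambda=1-k$, then $\mathcal K$ consists of all $T:X\to X$ with $\|Tx\|\le\|x\|$ for every $x$.*

(iii) *If $\lambda>1-k$, then $\mathcal K$ consists of all $T:X\to X$ with $T0=0$.*

*Proof* The descriptions of $\mathcal K$ in (i) and (ii) follow from Theorem 3.2 and Lemma 2.2(iii).

Let $s>0$, $(1+2s)\rho^2\le1$, and $\|Tx\|\le\rho\|x\|$. Then $h(x)=\sqrt2\rho\|x\|$ is a gauge, because
$$\|\Delta x\|^2+Q(h(x),h(y))\ge(1-2s\rho^2)(\|x\|-\|y\|)^2+4\rho^2\|x\|\|y\|\ge\rho^2(\|x\|+\|y\|)^2 .$$
For the converse, take a unit vector $e$ and put
$$T_\rho x=\rho\cos(\|x\|)\,x,\qquad x_l=2l\pi e,\qquad y_l=(2l+1)\pi e.\tag{3.5}$$
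Then $T_\rho x_l=\rho x_l$ and $T_\rho y_l=-\rho y_l$. If $T_\rho$ has a gauge, (2.4) and (2.6) give
$$\rho^2(\|x_l\|+\|y_l\|)^2\le\pi^2+\frac{2(1-\rho^2)}s\|x_l\|\|y_l\| .$$
Dividing by $\|x_l\|^2$ and letting $l\to\infty$, we get $(1+2s)\rho^2\le1$.

For (iii), let $D$ be a finite set containing $0$. Put $h=b$ on $D\setminus\{0\}$ and $h(0)=0$. Since $Q(b,b)=2b^2$ and $Q(b,0)=|s|b^2$, this is a gauge for $T|_D$ when $b$ is large. Lemmas 3.1 and 2.4 now apply with $M$ large enough. □

We turn to exact representation at the critical value $\lambda=1-k$. Here (2.3) becomes
$$\|Rx-Ry\|^2\le\|x-y\|^2+2\gamma\langle x-Rx,y-Ry\rangle,\qquad\gamma=\frac1{1-k}\ge1,\tag{3.6}$$
an inequality of the type studied in [11].

Let $\varphi(\theta)=\arctan(\gamma\tan\theta)$ on $[0,\pi/2]$, with $\varphi(\pi/2)=\pi/2$. For $0\le\xi\le\eta\le\pi/2$, put
$$J(\eta,\xi)=\varphi\Big(\frac{\eta+\xi}2\Big)-\eta+\xi,\qquad f(\eta)=\min\{\xi\in[0,\eta]:J(\eta,\xi)\ge0\}.$$
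The function $J$ is continuous and strictly increasing in $\xi$, and $J(\eta,\eta)>0$ for $\eta>0$. Hence $f$ is continuous, $f(0)=0$, and $f(\eta)<\eta$ for $\eta>0$. The iterates $f^n(\pi/2)$ therefore decrease to $0$. For $0<\rho<1$, define
$$n_k(\rho)=\min\{n:f^n(\pi/2)\le\arccos\rho\}.$$

**Theorem 3.4** *Let $X\ne\{0\}$, $k\in[0,1)$, $\lambda=1-k$, and $0<\rho<1$. Let $N_k(\rho)$ be the least $N$ with the following property: every $T:X\to X$ with $\|Tx\|\le\rho\|x\|$ for all $x$ coincides on $X$ with a $W$-mapping over $(Y,\{0\})$ of length at most $N$, for some Hilbert space $Y\supset X$. Then*

(i) *$N_k(\rho)\le n_k(\rho)+3$, and $Y=X\oplus\mathbb R\oplus X$ suffices for this bound;*

(ii) *$N_k(\rho)\ge n_k(\rho)$ if $k\le\frac12$;*

(iii) *for fixed $k$, as $\rho\to1$,*
$$N_k(\rho)=\begin{cases}\dfrac{\log\frac1{1-\rho}}{2\log\frac{3-2k}{1-2k}}+O(1),&k<\frac12,\\[3mm]\log_3\log\dfrac1{1-\rho}+O(1),&k=\frac12,\\[2mm]O(1),&k>\frac12.\end{cases}$$

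*Proof* For $0\le\xi\le\eta\le\pi/2$ and $\theta=(\eta+\xi)/2$, let
$$\begin{aligned}H(\eta,\xi)&=\gamma(\sin\eta+\sin\xi)^2-\gamma(\cos\xi-\cos\eta)^2-2(\sin^2\eta-\sin^2\xi)\\&=4\sin\theta\,\big[\gamma\sin\theta\cos(\eta-\xi)-\cos\theta\sin(\eta-\xi)\big].\end{aligned}$$
The bracket is a positive multiple of $\sin J(\eta,\xi)$, and $|J|\le\pi/2$. So $H$ and $J$ have the same sign when $\eta>0$.

*Step 1. We prove (i).*

We have $f^{n_k(\rho)+1}(\pi/2)<\arccos\rho$. By continuity, the same holds with $f$ replaced by $(1-\varepsilon)f+\varepsilon I$ for small $\varepsilon>0$. Iterate this function from $\pi/2$ until the value is at most $\arccos\rho$, and replace the last value by $\arccos\rho$. This gives
$$\frac\pi2=\eta_0>\eta_1>\dots>\eta_l=\arccos\rho,\qquad l\le n_k(\rho)+1,\qquad H(\eta_{j-1},\eta_j)>0 .$$

Write $x=\|x\|v(x)$ and $Tx=\rho\|x\|w(x)$, where $\|v(x)\|=1$ and $\|w(x)\|\le1$. Define mappings into $X\oplus\mathbb R$ by
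$$e_0=(v,0),\qquad e_{j+1}=\big(w\cos\eta_j,\ (-1)^j\sin\eta_j\big)\quad(0\le j\le l),\qquad e_{l+2}=(\rho w,0).$$
Let $V_jx=\|x\|e_j(x)$, so that $V_0=I$ and $V_{l+2}=T$. Then
$$\Lambda(V_{j-1},V_j)=A_j(x)\|x\|^2+A_j(y)\|y\|^2+2B_j(x,y)\|x\|\|y\|,$$
where $A_j=\|e_{j-1}\|^2-\|e_j\|^2$ and
$$B_j=\langle e_j(x),e_j(y)\rangle-\langle e_{j-1}(x),e_{j-1}(y)\rangle+\gamma\big\langle e_{j-1}(x)-e_j(x),\,e_{j-1}(y)-e_j(y)\big\rangle .$$
There are three kinds of steps.

- In the first step, $A_1=0$. With $c=\langle v(x),v(y)\rangle$, we have $B_1=1-c+\gamma(1+c)\ge2$.
- In a step from an angle $\eta$ to the next angle $\xi$, we have $A_j=(\cos^2\xi-\cos^2\eta)(1-\|w\|^2)\ge0$. Since $\langle w(x),w(y)\rangle\ge-1$,
$$\begin{aligned}B_j={}&\big[\cos^2\xi-\cos^2\eta+\gamma(\cos\xi-\cos\eta)^2\big]\langle w(x),w(y)\rangle\\&+\sin^2\xi-\sin^2\eta+\gamma(\sin\eta+\sin\xi)^2\ \ge\ H(\eta,\xi)>0 .\end{aligned}$$
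- In the last step, $A_{l+2}=1-\rho^2$ and $B_{l+2}=(\gamma-1)(1-\rho^2)\ge0$. Thus $\Lambda\ge(1-\rho^2)G$.

Now replace $e_j$ by $r^je_j$ for $1\le j\le l+1$, where $r<1$ is close to $1$. For these $j$, the coefficient $B_j$ remains positive. Since $\|e_j\|^2\ge1-\rho^2$, the new $A_j$ is at least $r^{2j-2}(1-r^2)(1-\rho^2)$. In the last step, $\Lambda$ changes by $O(1-r)G$. Thus every step satisfies $\Lambda\ge c'G$ for some $c'>0$.

Finally, append the coordinate $\delta x\in X$ to $V_jx$ for $1\le j\le l+1$. This makes these mappings injective and changes each $\Lambda$ by $O(\delta^2)G$. For small $\delta>0$, we obtain a chain of length $l+2$ in $X\oplus\mathbb R\oplus X$ that ends at $T$. Lemma 2.4 gives (i).

*Step 2. We prove (ii).*

Here $\gamma\le2$, so $\varphi'(\theta)=\gamma/(\cos^2\theta+\gamma^2\sin^2\theta)\le2$. Hence $J$ is nonincreasing in $\eta$, and $f$ is nondecreasing.

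Let $R$ be a generator fixing $0$, and let $\|z\|,\|z'\|\le b$ with $b>0$. Then $\|Rz\|,\|Rz'\|\le b$. Write
$$\|z-z'\|=2b\cos\eta,\qquad\|Rz-Rz'\|=2b\cos\xi,\qquad \eta,\xi\in[0,\pi/2].$$
We claim that $\xi\ge f(\eta)$. We may assume that $\xi<\eta$. By the parallelogram law, $\|z+z'\|\le2b\sin\eta$ and $\|Rz+Rz'\|\le2b\sin\xi$. Polarization gives
$$\langle z-Rz,z'-Rz'\rangle\le b^2\big[(\sin\eta+\sin\xi)^2-(\cos\xi-\cos\eta)^2\big].$$
Substituting in (3.6), we get $H(\eta,\xi)\ge0$, which proves the claim.

Suppose that a $W$-mapping over $(Y,\{0\})$ of length $N$ agrees on $X$ with the mapping $T_\rho$ in (3.5). Put $b=\|y_l\|$. All points $U_jx_l$ and $U_jy_l$ have norm at most $b$, so we may write $\|U_jx_l-U_jy_l\|=2b\cos\theta_j$ with $\theta_j\in[0,\pi/2]$. The claim and (1.2) give
$$\theta_j\ge\min\{f(\theta_{j-1}),\theta_0\}.$$
By monotonicity of $f$, it follows that $\theta_N\ge f^N(\theta_0)$. As $l\to\infty$, we have $\theta_0\to\pi/2$ and $\theta_N\to\arccos\rho$. Hence $f^N(\pi/2)\le\arccos\rho$, which proves (ii).

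*Step 3. We prove (iii).*

If $k>\frac12$, then $\gamma>2$ and $J(\eta,0)>0$ for small $\eta>0$. So $f$ vanishes near $0$, some iterate $f^n(\pi/2)$ is $0$, and $n_k(\rho)$ is bounded.

If $k\le\frac12$, then $J(\eta,0)<0$ for $\eta>0$. Hence $f(\eta)>0$ and $J(\eta,f(\eta))=0$. By the implicit function theorem, $f$ agrees near $0$ with an odd analytic function.

For $k<\frac12$, this gives
$$f(\eta)=q\eta+O(\eta^3),\qquad q=\frac{2-\gamma}{2+\gamma}=\frac{1-2k}{3-2k}.$$
Consequently $f^n(\pi/2)$ lies between two positive multiples of $q^n$.

For $k=\frac12$, we have $\varphi(\theta)=2\theta-2\theta^3+O(\theta^5)$, so $f(\eta)=\eta^3/8+O(\eta^5)$. Consequently, for large $n$, the number $-\log f^n(\pi/2)$ lies between two positive multiples of $3^n$.

Since $\arccos\rho\sim\sqrt{2(1-\rho)}$, assertion (iii) follows from (i) and (ii). □

**Corollary 3.5** *Let $X\ne\{0\}$, $0<\rho<1$, and*
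$$n=\Big\lceil\log_3\frac\pi{2\arccos\rho}\Big\rceil .$$
*Every $T:X\to X$ with $\|Tx\|\le\rho\|x\|$ is the restriction of a product of at most $n+3$ nonspreading self-mappings of $X\oplus\mathbb R\oplus X$ that fix $0$. The mapping $T_\rho$ in (3.5) requires at least $n$ nonspreading factors fixing $0$, in any Hilbert space containing $X$.*

*Proof* Take $k=0$ and $\lambda=1$ in Theorem 3.4. The generators are then the nonspreading mappings, and $f(\eta)=\eta/3$. □

No continuity of $T$ is assumed in Theorem 3.2(b), Theorem 3.4, or Corollary 3.5, and none is asserted there for the generators.

**Remark 3.6** Let $s\ge0$.

(i) By Lemma 2.2, the class in Theorem 3.2 does not grow if we admit $S$-mappings, or arbitrary compositions and convex combinations of generators and nonexpansive mappings fixing $E$.

(ii) In Theorem 3.2, the common fixed point set of the generators can be made exactly $E$. Append, with weight $1$, the generator given by $t=I-\delta(I-P_E)$, $0<\delta\le1$. The mapping $A=I-t$ is firmly nonexpansive, so on its graph $\Psi\ge\|a-a'\|^2+2\langle a,a'\rangle\ge0$. The new generator moves $Wx$ by at most $\delta g(x)$.

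(iii) The codimension hypothesis in (d) cannot be omitted. For $X=\mathbb R$, $E=\{0\}$, and $\lambda\le(1-k)/2$, every generator fixing $0$ satisfies $0\le Rz/z\le1$ for $z\ne0$. So $-I$ is not a limit of $W$-mappings over $(\mathbb R,\{0\})$, although it has the gauge $0$.

## 4 Applications to demiclosedness and mean convergence

For $s>0$, a gauge is enough to run the classical arguments for demiclosedness [19] and mean convergence (as in [3, 12]). By Lemma 2.2, the next theorem applies to every pointwise limit of compositions and convex combinations of generators and nonexpansive self-mappings of $D$ that fix $E$. The lengths need not be bounded, and the nonexpansive factors need not be averaged.

**Theorem 4.1** *Let $s>0$, let $D$ be closed and convex, and let $T:D\to D$ have an $s$-gauge. Then the following hold:*

(i) *for all $x,y\in D$ and $p\in F(T)$,*
$$s\|Tx-Ty\|^2+\|Tx-p\|^2+\|Ty-p\|^2\le s\|x-y\|^2+\|x-p\|^2+\|y-p\|^2;$$

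(ii) *if $x_n\in D$, $x_n\rightharpoonup z$, and $x_n-Tx_n\to0$, then $Tz=z$;*

(iii) *for every $x\in D$, the means $\frac1m\sum_{n=0}^{m-1}T^nx$ converge weakly to a fixed point of $T$.*

*Proof* By (2.6), the gauge $h$ vanishes on $F(T)$. So (2.6) holds for every $p\in F(T)$.

(i) Combine (2.4) and (2.6) with $Q(h(x),h(y))\le h(x)^2+h(y)^2$.

(ii) The sequence $\{x_n\}$ is bounded, so (2.6) gives $h(x_n)\to0$. By (2.4),
$$\limsup_{n\to\infty}\big(\|x_n-Tz\|^2-\|x_n-z\|^2\big)\le0 .$$
By weak convergence, the expression in parentheses tends to $\|z-Tz\|^2$. Hence $Tz=z$.

(iii) Put $x_n=T^nx$. By (2.6), $\{x_n\}$ is bounded and $\sum h(x_n)^2<\infty$. Let $z\in D$ be the weak limit of a subsequence of the means. By (2.4),
$$\|x_{n+1}-Tz\|^2-\|x_n-Tz\|^2\le-2\langle x_n-z,z-Tz\rangle-\|z-Tz\|^2+2h(x_n)h(z).$$
Averaging over $n<m$ and passing to the limit along the subsequence gives $Tz=z$.

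If $z'$ is another such limit, then both $\|x_n-z\|$ and $\|x_n-z'\|$ converge. Hence $\langle x_n,z-z'\rangle$ converges. Its limit equals both $\langle z,z-z'\rangle$ and $\langle z',z-z'\rangle$, so $z=z'$. □

**Remark 4.2** Assertions (ii) and (iii) fail for $s=0$. Let $Tx=0$ for $\|x\|\le1$ and $Tx=\frac12(x+x/\|x\|)$ otherwise. By Lemma 2.2(iii), $T$ has a $0$-gauge with $E=\{0\}$. For a unit vector $e$, the orbit of $2e$ converges to $e$, which is not a fixed point.

## 5 Examples

The classes recalled in Section 1 are tested on two points at a time. Our first example shows that, on general domains, no test involving a bounded number of points at a time can replace the gauge.

**Example 5.1** Let $s>0$, $m\ge3$, and $E=\{0\}$. There is a mapping $T$ on a set $\{0,x_1,\dots,x_m\}\subset\mathbb R^m$, with $T0=0$, that has no $s$-gauge but has one after any $x_i$ is deleted.

*Solution.* Every symmetric matrix is a difference of two positive definite Gram matrices. We can therefore choose linearly independent $x_i$ and vectors $Tx_i$ so that
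$$\ell_i=\|x_i\|^2-\|Tx_i\|^2,\qquad c_{ij}=\|Tx_i-Tx_j\|^2-\|x_i-x_j\|^2\quad(i<j)$$
take any prescribed values. We prescribe

- $\ell_1=0$, and $\ell_i=s$ for $i\ge2$;
- $c_{i,i+1}=0$ for $i\le m-2$, and $c_{m-1,m}=1$;
- $c_{ij}=-s$ for $j\ge i+2$.

A gauge amounts to numbers $h_i\ge0$ with $sh_i^2\le\ell_i$ and $Q(h_i,h_j)\ge c_{ij}$. Since $Q(0,b)=-sb^2$, these conditions force $h_1=\dots=h_{m-1}=0$ in turn, and then $Q(h_{m-1},h_m)\ge1$ fails. If $x_l$ is deleted, all remaining conditions hold with $h_i=0$ for $i<l$ and $h_i=1$ for $i>l$.

Our second example concerns the range in Corollary 3.3(iii). The convergence theorem [7, Theorem 3.2] is stated for $\lambda\in(0,1)$, although its proof uses Lemma 1.1, which assumes $\lambda<1-k$. A restriction on $\lambda$ is indeed needed.

**Example 5.2** For every $k\in(0,1)$ and $\lambda\in(1-k,1)$, the conclusion of [7, Theorem 3.2] can fail with $D=X=\mathbb R$.

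*Solution.* Let $Ax=\frac2{1-k}\max\{x,0\}$. Then $2(x-y)(Ax-Ay)\ge(1-k)(Ax-Ay)^2$ and $Ax\,Ay\ge0$. So $t_1=I-A$ is continuous and $k$-strictly pseudononspreading.

In the notation of [7], take $N=1$, $T_1x=\{x\}$, $B_1=0$, $\beta_1=1$, $x_1=1$, and $\alpha_1^{(2)}>(1-k)/\lambda$. The solution set is $(-\infty,0]$, so the asserted limit is $0$. However,
$$z_1=y_1=1-\frac{2\lambda\alpha_1^{(2)}}{1-k}<-1 .$$
All later iterates $x_n$ therefore lie in the closed set $C_2=(-\infty,(1+y_1)/2]$, which does not contain $0$.

## References

1. Kohsaka, F, Takahashi, W: Fixed point theorems for a class of nonlinear mappings related to maximal monotone operators in Banach spaces. Arch. Math. (Basel) **91**, 166-177 (2008)
2. Iemoto, S, Takahashi, W: Approximating common fixed points of nonexpansive mappings and nonspreading mappings in a Hilbert space. Nonlinear Anal. **71** (2009)
3. Kurokawa, Y, Takahashi, W: Weak and strong convergence theorems for nonspreading mappings in Hilbert spaces. Nonlinear Anal. **73**, 1562-1568 (2010)
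4. Osilike, MO, Isiogugu, FO: Weak and strong convergence theorems for nonspreading-type mappings in Hilbert spaces. Nonlinear Anal. **74**, 1814-1822 (2011)
5. Atsushiba, S, Takahashi, W: Strong convergence theorems for a finite family of nonexpansive mappings and applications. Indian J. Math. **41**, 435-453 (1999)
6. Kangtunyakarn, A, Suantai, S: Hybrid iterative scheme for generalized equilibrium problems and fixed point problems of finite family of nonexpansive mappings. Nonlinear Anal. Hybrid Syst. **3**, 296-309 (2009)
7. Onjai-uea, N, Phuengrattana, W: A hybrid iterative method for common solutions of variational inequality problems and fixed point problems for single-valued and multi-valued mappings with applications. Fixed Point Theory Appl. **2015**, Article ID 16 (2015)
8. Cegielski, A: Iterative Methods for Fixed Point Problems in Hilbert Spaces. Lecture Notes in Mathematics, vol. 2057. Springer, Heidelberg (2012)
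9. Cegielski, A, Reich, S, Zalas, R: Regular sequences of quasi-nonexpansive operators and their applications. SIAM J. Optim. **28**, 1508-1532 (2018)
10. Cegielski, A: Strict pseudocontractions and demicontractions, their properties and applications. arXiv:2307.07337 (2023)
11. Aoyama, K, Iemoto, S, Kohsaka, F, Takahashi, W: Fixed point and ergodic theorems for λ-hybrid mappings in Hilbert spaces. J. Nonlinear Convex Anal. **11**, 335-343 (2010)
12. Kocourek, P, Takahashi, W, Yao, JC: Fixed point theorems and weak convergence theorems for generalized hybrid mappings in Hilbert spaces. Taiwan. J. Math. **14**, 2497-2511 (2010)
13. Alexander, R: Lipschitzian mappings and total mean curvature of polyhedral surfaces. I. Trans. Am. Math. Soc. **288**, 661-678 (1985)
14. Bezdek, K, Connelly, R: Pushing disks apart - the Kneser-Poulsen conjecture in the plane. J. Reine Angew. Math. **553**, 221-236 (2002)
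15. Murari, D, Furuya, T, Schönlieb, C-B: Universal approximation by 1-Lipschitz networks: the vector-valued case. arXiv:2612.03560 (2026)
16. Kirszbraun, MD: Über die zusammenziehende und Lipschitzsche Transformationen. Fundam. Math. **22**, 77-108 (1934)
17. Valentine, FA: A Lipschitz condition preserving extension for a vector function. Am. J. Math. **67**, 83-93 (1945)
18. Minty, GJ: Monotone (nonlinear) operators in Hilbert space. Duke Math. J. **29**, 341-346 (1962)
19. Opial, Z: Weak convergence of the sequence of successive approximations for nonexpansive mappings. Bull. Am. Math. Soc. **73**, 591-597 (1967)
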